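# A class of likelihood-weighted Bobrovsky–Mayer-Wolf–Zakaï bounds and its relationship with the threshold effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian bounds of the Cramér–Rao type are generally held to be blind to the threshold effect. We show that this is due to the weights in use, not to the inequality. The Bobrovsky–Mayer-Wolf–Zakaï bound is optimized over all weights that depend on the parameter and on the likelihood ratio against noise alone at that same parameter value. Under an invariance assumption met by constant-energy signals, the optimum is the best classical weighted bound averaged over a random Fisher information. This information is a scaled Poisson variable for a known waveform and a scaled negative binomial variable for Gaussian amplitudes. Its atom at zero produces a threshold without any test point. For a tone with Gaussian amplitudes, $N$ samples and $T\ge2$ snapshots, the bound is within a factor $O(\ln^TN)$ of the minimum mean square error at every SNR, and it can exceed all modified Weiss–Weinstein bounds with data-independent weights by a factor of order at least $N$. For a tone of known amplitude, its threshold lies 3 dB above that of the Bobrovsky–Zakaï bound and 3 dB below that of the Weiss–Weinstein bound, and no fixed number of derivatives in the weight moves it.

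## I. Introduction

The minimum mean square error (MMSE) of a Bayesian estimation problem can seldom be computed, so estimators are usually compared with lower bounds. The simplest is the Bayesian Cramér–Rao bound (BCRB) [1], [2]. In a nonlinear problem such as frequency estimation, however, there is a signal-to-noise ratio (SNR) below which outliers dominate the error [3], and the BCRB gives no sign of this threshold.

The usual remedy is a "large-error" bound of the Ziv–Zakaï family [4], [5] or of the Weiss–Weinstein family [6]–[8]. These bounds compare the likelihood at $\theta$ with the likelihood at test points $\theta+h$, over which one must integrate or optimize. Chaumette, Renaux and El Korso [9] introduced a class of such bounds indexed by a weight $q(\mathbf x,\theta)$. It contains modified versions of the Bobrovsky–Zakaï bound (BZB) and of the Weiss–Weinstein bound (WWB). In many cases its limiting form as $h\to0$ is a weighted BCRB, the Bobrovsky–Mayer-Wolf–Zakaï bound (BMZB) [10]. In [9] the limiting form serves for the asymptotic region and the test points serve for the threshold region.

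The weight of [9] may depend on the observation, but the weights evaluated there in the limiting form do not. This suggests a question: *can the limiting form predict the threshold by itself, if its weight may read the likelihood at the single point $\theta$?*

Weights $q(\theta)$ are well understood [10]–[14]. Their optimum was found by Tsang [12] and is closely related to the optimal-bias bound [15]. It never exceeds the prior average of the Cramér–Rao bound. At the other extreme, an unrestricted generating function reproduces the MMSE [8] and is no easier to compute. Between the two, the bounds of [16], [17] require posterior integrals, and the bound of [18] couples distinct parameter values through a kernel.

Our main contribution is the exact optimum over weights that depend on $\theta$ and on the likelihood ratio at $\theta$ (Propositions 1 and 2). It is explicit, it dominates every bound with a weight $q(\theta)$, and it has a threshold. Changes of measure to a reference distribution are a familiar source of lower bounds [19], [20], and the threshold term taken alone is a simple instance of that idea. The new point is that this term and the Cramér–Rao term belong to one spectral decomposition, which gives the tightest bound of the class.

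We then apply the result to single tone estimation. With Gaussian amplitudes, the bound finds the true threshold up to logarithmic factors, whereas the modified WWBs miss it by a power of the sample size (Proposition 3). With a known amplitude, we determine how far weights of any fixed differential order can go (Proposition 4). As a by-product, the conjecture that closes [9] is false for data-dependent weights.

We treat a scalar parameter and indicate the changes for a vector in Section III.

## II. A class of likelihood-weighted Bayesian lower bounds

Vectors and matrices are in bold type, and $j^2=-1$. A dot denotes $\partial/\partial\theta$ at fixed $\mathbf x$.

### A. Definitions and assumptions

The observation $\mathbf x\in\mathcal X$ and the parameter $\theta$ have joint probability density function (pdf) $p(\mathbf x,\theta)=p(\mathbf x|\theta)p(\theta)$. The quantity to be estimated is $g(\theta)$. We fix a reference pdf $p_0(\mathbf x)$, typically that of the noise alone, write $E_0$ for expectation under $p_0$, and set

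$$
\ell(\mathbf x,\theta)=\ln\frac{p(\mathbf x|\theta)}{p_0(\mathbf x)},\qquad
J(\theta)=E_{\mathbf x|\theta}[\dot\ell^2],\qquad
D(\theta)=E_0[e^{-\ell}].
$$

We assume that:

- **A1)** The support $\mathcal S_\Theta$ is an open subset of $\mathbb R$. On it, $p(\theta)$ is positive, $p(\theta)$ and $g(\theta)$ are $\mathcal C^1$, and $E[g^2]<\infty$.
- **A2)** The pdfs $p(\mathbf x|\theta)$ and $p_0(\mathbf x)$ are positive on $\mathcal X$, $\ell$ is $\mathcal C^1$ in $\theta$, and the Fisher information $J$ is positive and continuous.

### B. Background on the BMZB

For a weight $q(\mathbf x,\theta)$, let

$$
\psi_q=\frac{1}{p(\mathbf x,\theta)}\frac{\partial}{\partial\theta}\big(q(\mathbf x,\theta)\,p(\mathbf x,\theta)\big).
$$

We call $q$ *admissible* if it is $\mathcal C^1$ in $\theta$, vanishes for $\theta$ outside a compact subset of $\mathcal S_\Theta$, and satisfies $E[q^2+\psi_q^2]<\infty$. For any estimator $\hat g$ with finite mean square error, integration by parts gives $E[(\hat g-g)\psi_q]=E[\dot g q]$. Hence [10]

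$$
\mathrm{MMSE}\ge\mathrm{BMZB}_q=\frac{E[\dot gq]^2}{E[\psi_q^2]},\tag{1}
$$

with $0/0=0$. On a linear space of weights, $\mathrm{BMZB}_q$ has the same supremum as

$$
\Phi(q)=2E[\dot gq]-E[\psi_q^2].
$$

For $\lambda\ge0$, define

$$
G(\lambda)=\sup_{f\in\mathcal C^1_c(\mathcal S_\Theta)}\int_{\mathcal S_\Theta}\Big(2\dot gf-\frac{\dot f^2+\lambda Jf^2}{p(\theta)}\Big)d\theta .\tag{2}
$$

Taking $q=f/p(\theta)$ shows that $G(1)$ is the best BMZB with a data-independent weight [12]. Thus $G(\lambda)$ is that bound with the Fisher information multiplied by $\lambda$.

As a supremum of nonincreasing affine functions, $G$ is convex and nonincreasing. Moreover,

$$
G(\lambda)\le \lambda^{-1}E[\dot g^2/J],\qquad G(0)\le\mathrm{Var}[g].\tag{3}
$$

The first inequality follows by dropping $\dot f^2$ and maximizing pointwise. For the second, the integral in (2) equals $-2E[g\zeta]-E[\zeta^2]$ at $\lambda=0$, where $\zeta=\dot f/p(\theta)$ has zero mean. If $\mathcal S_\Theta$ is an interval, these $\zeta$ are dense among zero-mean square-integrable functions, so $G(0)=\mathrm{Var}[g]$.

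### C. Proposed class

Let $\mathcal Q_k$ be the set of admissible weights of the form

$$
q(\mathbf x,\theta)=Q\big(\theta,\ell,\partial_\theta\ell,\dots,\partial_\theta^k\ell\big),\qquad Q\in\mathcal C^1,\tag{4}
$$

where $\ell$ is assumed $\mathcal C^{k+1}$ in $\theta$. Let $\mathcal Q_k^\circ$ be the subset in which $Q$ does not depend on the undifferentiated $\ell$. We define

$$
\mathrm B_k=\sup_{q\in\mathcal Q_k}\mathrm{BMZB}_q,\qquad
\mathrm B_k^\circ=\sup_{q\in\mathcal Q_k^\circ}\mathrm{BMZB}_q .
$$

None of these bounds involves a test point. We have $\mathrm B_0^\circ=G(1)$, and $\mathcal Q_k^\circ$ generates, among others, the weighted Bayesian Bhattacharyya bounds of order $k+1$.

If $D$ is locally bounded, a simple member of $\mathcal Q_0$ is $q=(f+f_0e^{-\ell})/p(\theta)$ with $f,f_0\in\mathcal C_c^1(\mathcal S_\Theta)$. Then $p(\theta)\psi_q=\dot f+f\dot\ell+\dot f_0e^{-\ell}$, and (1) becomes

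$$
\mathrm{MMSE}\ge\frac{\big(\int\dot g\,(f+f_0)\,d\theta\big)^2}
{\int\big((\dot f+\dot f_0)^2+Jf^2+(D-1)\dot f_0^2+2E_0[\dot\ell]\,f\dot f_0\big)\frac{d\theta}{p(\theta)}} .\tag{5}
$$

The Fisher information does not multiply $f_0$ in (5). The bound can therefore remain large when $J$ is very large, as it must in the threshold region.

## III. The tightest bound of order zero and its relationship with the classical BMZBs

Suppose that $\ell$ takes its values in an interval $I$. Suppose also that there are functions $w$ and $a$, positive and continuous in the interior of $I$, such that for every $\theta$:

- **A3)** Under $p_0$, the variable $\ell(\mathbf x,\theta)$ has pdf $w$.
- **A4)** $E_0[\dot\ell\,|\,\ell]=0$ and $E_0[\dot\ell^2\,|\,\ell]=J(\theta)\,a(\ell)$.

Let $\nu(dr)=e^{-r}w(r)\,dr$, and write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L_2(\nu)$. Consider the form

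$$
\mathcal E(\phi)=\int_I a\,(\phi')^2\,d\nu
\quad\text{on}\quad
\mathcal D=\{\phi\in\mathcal C^1(I):\ \|\phi\|_\nu^2+\mathcal E(\phi)<\infty\}.
$$

It is closable, because $a$ and $w$ are locally bounded below in the interior of $I$. Its closure defines a nonnegative self-adjoint operator, whose spectral projection on a set $\Delta$ we denote by $\Pi_\Delta$.

The function $\chi(r)=e^r$ has $\|\chi\|_\nu^2=E_0[e^\ell]=1$. Hence

$$
\Pr(\Lambda\in\Delta)=\|\Pi_\Delta\chi\|_\nu^2\tag{6}
$$

defines a random variable $\Lambda\ge0$. Its law depends neither on the prior nor on $g$.

**Proposition 1.** *Under A1)–A4),*

$$
\mathrm B_0=E[G(\Lambda)].\tag{7}
$$

*Moreover, $D$ does not depend on $\theta$, $E[\Lambda]=1$, and $\Pr(\Lambda=0)=1/D$, with $1/\infty=0$.*

*Proof:* see Appendix A.

Note that:

- The optimal weight has the effect of replacing the Fisher information $J$ by a random information $\Lambda J$ with the same mean. By Jensen's inequality, $\mathrm B_0\ge G(1)$.

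- If $\mathcal S_\Theta$ is an interval and $D<\infty$, Jensen's inequality on $\{\Lambda>0\}$ gives

$$
\mathrm B_0\ \ge\ \frac1D\,\mathrm{Var}[g]+\Big(1-\frac1D\Big)\,G\Big(\frac D{D-1}\Big)\ \ge\ G(1).\tag{8}
$$

  A prior-variance term plus a Cramér–Rao term is also the shape of the explicit Ziv–Zakaï bound of [21].

- For a vector parameter, $q$ and $f$ become vector fields. In (2), replace $\dot gf$, $\dot f$ and $Jf^2$ by $\nabla g^T\mathbf f$, $\operatorname{div}\mathbf f$ and $\mathbf f^T\mathbf J\mathbf f$. In A4), replace $\dot\ell$ and $\dot\ell^2$ by $\nabla\ell$ and $\nabla\ell\nabla\ell^T$. The proof is otherwise the same, and the spectral problem remains one-dimensional.

## IV. Examples of bounds of the proposed class

Let $\mathbf u(\theta)\in\mathbb C^N$ be a $\mathcal C^1$ unit vector such that $\dot{\mathbf u}_\perp=\dot{\mathbf u}-\mathbf u\mathbf u^H\dot{\mathbf u}$ does not vanish. Let $\gamma>0$ be the output SNR. Noise vectors are independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$, and $p_0$ is the pdf of the noise alone.

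The *conditional* model, with a known waveform, is

$$
\mathbf x=\sqrt\gamma\,\mathbf u(\theta)+\mathbf n,\qquad J=2\gamma\|\dot{\mathbf u}\|^2.\tag{9}
$$

The *unconditional* model, with independent $\mathcal{CN}(0,1)$ amplitudes $\alpha_t$, is

$$
\mathbf x_t=\sqrt\gamma\,\alpha_t\mathbf u(\theta)+\mathbf n_t,\quad 1\le t\le T,\qquad
J=\frac{2T\gamma^2}{1+\gamma}\|\dot{\mathbf u}_\perp\|^2.\tag{10}
$$

**Proposition 2.** *Both models satisfy A2)–A4). For any prior and any $g$ satisfying A1):*

- *in the conditional model,*

$$
\mathrm B_0=\sum_{i\ge0}e^{-2\gamma}\frac{(2\gamma)^i}{i!}\;G\Big(\frac i{2\gamma}\Big);\tag{11}
$$

- *in the unconditional model, with $\eta=\gamma/(1+\gamma)$,*

$$
\mathrm B_0=\sum_{i\ge0}\binom{i+T-1}{i}(1-\eta^2)^T\eta^{2i}\;G\Big(\frac{i(1-\eta^2)}{T\eta^2}\Big).\tag{12}
$$

*Proof:* see Appendix B.

All terms are nonnegative, so every partial sum is a lower bound on the MMSE. When $\mathcal S_\Theta$ is an interval, the terms $i=0$ are $e^{-2\gamma}\mathrm{Var}[g]$ and $(1-\eta^2)^T\mathrm{Var}[g]$. They do not decrease with the bandwidth or aperture of the signal.

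## V. Application to single tone estimation with uniform prior

We now take $g(\theta)=\theta$ and

$$
\mathbf u(\theta)=N^{-1/2}\big(1,e^{j2\pi\theta},\dots,e^{j2\pi(N-1)\theta}\big)^T,\qquad N\ge2 .
$$

The prior is uniform on $(0,1/2)$, with variance $\sigma_\theta^2=1/48$. We use this interval, and not $[0,1]$ as in [9], so that aliasing between the endpoints plays no role. Here

$$
\|\dot{\mathbf u}\|^2=\tfrac{2\pi^2}3(N-1)(2N-1),\qquad \|\dot{\mathbf u}_\perp\|^2=\tfrac{\pi^2}3(N^2-1).
$$

### A. The proposed bound and the modified WWBs

Expanding $f$ in a sine series in (2) gives

$$
G(\lambda)=\sum_{n\text{ odd}}\frac{8}{\pi^2n^2(\lambda J+4\pi^2n^2)}
=\frac1{\lambda J}\Big(1-\frac{\tanh(\sqrt{\lambda J}/4)}{\sqrt{\lambda J}/4}\Big),\tag{13}
$$

an expression known from the optimal-bias bound [15]. This makes (11) and (12) fully explicit. For instance, at $N=32$ and $\gamma=1$, the first term of (11) is $2.8\cdot10^{-3}$, whereas no BMZB with a weight $q(\theta)$ exceeds $1/J\approx3.9\cdot10^{-5}$.

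For comparison, we recall the modified WWB of [9]. For a weight $q(\theta)$, a test point $0<|h|<1/2$ and an exponent $0<s\le1$, it is

$$
\mathrm{WWB}^{h,s}_q=\frac{E[\theta\psi]^2}{E[\psi^2]},\qquad
\psi=\bar q(\theta+h)L_h^s-\bar q(\theta)L_{-h}^{1-s},\tag{14}
$$

where $L_h=p(\mathbf x|\theta+h)/p(\mathbf x|\theta)$ and $\bar q(\theta)=q(\theta)1_{\mathcal S_\Theta}(\theta)1_{\mathcal S_\Theta}(\theta-h)$. The case $s=1$ is the modified BZB.

Let $\mathrm{WWB}^*$ be the supremum of (14) over all $q(\theta)$, $h$ and $s$ for which $\psi$ is square integrable. Let $\mathrm{BZB}^*$ be the same supremum with $s=1$.

### B. Unconditional model

**Proposition 3.** *Consider (10) with $T\ge2$. There are positive constants $c,C$, depending only on $T$, such that:*

- *for all $N\ge2$ and $\gamma>0$,*

$$
\mathrm B_0\le\mathrm{MMSE}\le C(\ln N)^T\,\mathrm B_0;\tag{15}
$$

- *for all $N\ge2$ and $\gamma\ge1$,*

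$$
\mathrm B_0\ge c\Big(\frac1{\gamma^{T}}+\frac1{\gamma N^2}\Big),\qquad
\mathrm{WWB}^*\le C\Big(\frac1{\gamma^{2T}}+\frac1{\gamma N^2}\Big);\tag{16}
$$

- *for fixed $N$,*

$$
\lim_{\gamma\to\infty}J\,\mathrm B_0=\lim_{\gamma\to\infty}J\,\mathrm{MMSE}=\frac T{T-1}.\tag{17}
$$

*Proof:* see Appendices C and D.

The outlier term of $\mathrm B_0$ dominates up to $\gamma\asymp N^{2/(T-1)}$. By (15), this is the true threshold up to logarithmic factors. In contrast, $\mathrm{WWB}^*$ is already $O(1/J)$ at $\gamma=N^{2/(2T-1)}$. At that SNR, $\mathrm B_0/\mathrm{WWB}^*$ is at least a constant times $N^{2T/(2T-1)}$.

The factor $T/(T-1)$ is the known high-SNR inefficiency of the unconditional maximum likelihood estimator [22]. By (3), no weight $q(\theta)$ detects it.

### C. Conditional model

**Proposition 4.** *Consider (9) and fix $k\ge0$. There is a constant $C_k$ such that, for all $N\ge k+2$ and $\gamma>0$,*

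$$
\mathrm B_k^\circ\le\frac{C_k}{\gamma N^2},\qquad
\mathrm B_k\le C_k(1+\gamma)^{C_k}\big(e^{-2\gamma}+N^{-2}\big).\tag{18}
$$

*If $\gamma=\kappa\ln N$ with $\kappa>0$ fixed and $N\to\infty$, the bounds behave as follows.*

| Bound | Order of magnitude | Threshold |
|---|---|---|
| $\mathrm B_k^\circ$ | $N^{-2+o(1)}$ | none |
| $\mathrm{BZB}^*$ | $N^{-\min(4\kappa,2)+o(1)}$ | $\kappa=1/2$ |
| $\mathrm B_k$ | $N^{-\min(2\kappa,2)+o(1)}$ | $\kappa=1$ |
| $\mathrm{WWB}^*$ | $N^{-\min(\kappa,2)+o(1)}$ | $\kappa=2$ |

*Proof:* see Appendices C and E.

The first row gives a precise sense in which the usual belief is right. No weight built from $\theta$ and a fixed number of derivatives of the log-likelihood produces a threshold, however nonlinear it is.

Once the weight can also read $\ell$, a threshold appears, 3 dB above that of the best modified BZB. Further derivatives do not move it to first order. In this model the WWB therefore keeps a 3 dB advantage over every bound of the form (4) with $k$ fixed.

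### D. Comparisons and analysis

*1) The Ziv–Zakaï bound.* With valley filling [5], this bound is

$$
\mathrm{ZZB}=\int_0^{1/2}h\max_{h\le h'\le1/2}\{(1-2h')P_e(h')\}\,dh,
$$

where $P_e(h)$ is the minimum error probability between $\theta$ and $\theta+h$.

Take (10) with $T=1$, fix $\gamma$, and let $N\to\infty$. The probability $P_e(h)$ is a continuous function of $|\mathbf u(0)^H\mathbf u(h)|$, which tends to zero uniformly away from $h=0$. For orthogonal vectors, an error occurs when an exponential variable of mean $1$ exceeds an independent one of mean $1+\gamma$, so $P_e=1/(2+\gamma)$. Hence $\mathrm{ZZB}\to2\sigma_\theta^2/(2+\gamma)$. Since (12) gives $\mathrm B_0\to(1-\eta^2)\sigma_\theta^2$,

$$
\lim_{N\to\infty}\frac{\mathrm B_0}{\mathrm{ZZB}}=1+\frac{\gamma}{2(1+\gamma)^2}>1 .
$$

In this case a bound without test points is tighter than the ZZB at each fixed SNR, once $N$ is large. We claim no general ordering with the ZZB, nor with bounds that combine many test points.

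*2) The conjecture of [9].* It is conjectured in [9] that two large-error bounds with nonzero limiting forms are ordered in the threshold region as their limiting forms are ordered in the asymptotic region.

Take (10) with $T\ge2$, and consider the modified BZBs with weights

$$
q_a=\sin^2(2\pi\theta),\qquad q_b=q_a\,e^{-\ell}.
$$

Both belong to the class of [9]. Put $\delta_h=\bar q_a(\theta+h)-\bar q_a(\theta)$. The two generating functions are $\delta_h+\bar q_a(\theta+h)(L_h-1)$ and $e^{-\ell}\delta_h$. The bounds and their limits as $h\to0$ are therefore

$$
\frac{h^2E[\bar q_a]^2}{E[\delta_h^2]+(E[L_h^2]-1)E[\bar q_a^2]}\to\frac1{8\pi^2+3J/2},
\qquad
\frac{h^2E[\bar q_a]^2}{D\,E[\delta_h^2]}\to\frac{(1-\eta^2)^T}{8\pi^2}.
$$

Both limits are nonzero. As $\gamma\to\infty$ they are of order $\gamma^{-1}$ and $\gamma^{-T}$, so the first is tighter in the asymptotic region.

Now let $\ln N\ll\gamma\ll N^{2/(T-1)}$. This range lies in the threshold region, since $1/J\ll\mathrm{MMSE}\ll\sigma_\theta^2$ by (16) and (24) below. After optimization over $h$, the second bound is at least of order $\gamma^{-T}$, whereas the first is $o(\gamma^{-T})$ by (16). The order is thus reversed, by an unbounded factor.

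This counterexample uses a data-dependent weight. The numerical evidence in [9] concerned weights $q(\theta)$.

## VI. Conclusion

A Bayesian bound of the Cramér–Rao type can predict the threshold effect if its weight reads the likelihood ratio against a reference pdf. Under an invariance assumption, the best such bound is the classical optimum averaged over a random Fisher information, whose law is explicit for the two standard Gaussian models. For a tone with Gaussian amplitudes, the bound follows the MMSE up to a logarithmic factor at all SNRs and becomes exact at high SNR. For a tone of known amplitude, its threshold is the best available to weights of fixed order. We have not determined what happens when that order grows with the SNR.

## VII. Appendix

### A. Proof of Proposition 1

**Step 1: reduction.** For $q=Q(\theta,\ell)\in\mathcal Q_0$, put $F(\theta,r)=p(\theta)e^rQ(\theta,r)$. Then $q\,p(\mathbf x,\theta)=p_0(\mathbf x)F(\theta,\ell)$. With subscripts denoting partial derivatives,

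$$
\psi_q=\frac{e^{-\ell}}{p(\theta)}\big(F_\theta+F_r\dot\ell\big).
$$

Conditioning on $\ell$ under $p_0$ and using A3) and A4), we obtain

$$
E[\dot gq]=\int\dot g\,\langle F,\chi\rangle_\nu\,d\theta,\qquad
E[\psi_q^2]=\int\frac{\|F_\theta\|_\nu^2+J\,\mathcal E(F)}{p(\theta)}\,d\theta,\tag{19}
$$

and $E[q^2]=\int\|F\|_\nu^2\,d\theta/p(\theta)$. In particular, $F(\theta,\cdot)\in\mathcal D$ for almost every $\theta$.

Fix $\delta>0$. Partition $[0,\infty)$ into $\Delta_0=\{0\}$ and $\Delta_i=((i-1)\delta,i\delta]$ for $i\ge1$. Put

$$
\lambda_i^-=\inf\Delta_i,\qquad\lambda_i^+=\sup\Delta_i,\qquad\chi_i=\Pi_{\Delta_i}\chi,\qquad\pi_i=\|\chi_i\|_\nu^2,
$$

and discard the indices with $\pi_i=0$.

**Step 2: upper bound.** Let $f_i(\theta)=\langle F,\chi_i\rangle_\nu/\pi_i$. Since $F_\theta\in L_2(d\theta\,d\nu)$, Fubini's theorem shows that $f_i$ is absolutely continuous, with square-integrable derivative $\langle F_\theta,\chi_i\rangle_\nu/\pi_i$. It has compact support, so by mollification it may be used in (2).

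Bessel's inequality and the spectral theorem give

$$
\langle F,\chi\rangle_\nu=\sum_i\pi_if_i,\qquad
\|F_\theta\|_\nu^2\ge\sum_i\pi_i\dot f_i^2,\qquad
\mathcal E(F)\ge\sum_i\lambda_i^-\|\Pi_{\Delta_i}F\|_\nu^2\ge\sum_i\pi_i\lambda_i^-f_i^2 .
$$

Since $\sum_i\pi_i|f_i|\le\|F\|_\nu$, sums and integrals can be exchanged in (19). Hence $\Phi(q)\le\sum_i\pi_iG(\lambda_i^-)$.

**Step 3: lower bound.** Take $F=\sum_{i\le n}f_i(\theta)\chi_i(r)$ with arbitrary $f_i\in\mathcal C_c^1(\mathcal S_\Theta)$. The $\chi_i$ are orthogonal both in $L_2(\nu)$ and for the closed form, and $\mathcal E(\chi_i)\le\lambda_i^+\pi_i$. The value of $\Phi$ computed from (19) is therefore at least

$$
\sum_{i\le n}\pi_i\int\Big(2\dot gf_i-\frac{\dot f_i^2+\lambda_i^+Jf_i^2}{p(\theta)}\Big)d\theta .
$$

Each $\chi_i$ is a limit of elements of $\mathcal D$ in the norm $(\|\cdot\|_\nu^2+\mathcal E)^{1/2}$. Substituting these elements gives weights in $\mathcal Q_0$ for which both quantities in (19) converge. Optimizing over the $f_i$ and letting $n\to\infty$, we find with Step 2 that

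$$
\sum_i\pi_iG(\lambda_i^+)\le\mathrm B_0\le\sum_i\pi_iG(\lambda_i^-).
$$

The function $G$ is bounded and, being convex, continuous on $(0,\infty)$. Also $\lambda_0^\pm=0$. By dominated convergence, both sums tend to $E[G(\Lambda)]$ as $\delta\to0$. This proves (7).

**Step 4: the law of $\Lambda$.** By A4), $J=E_0[e^\ell\dot\ell^2]=J\int ae^rw\,dr$. Hence $E[\Lambda]=\mathcal E(\chi)=1$.

By A3), $D=\nu(I)$. A function annihilated by the closed form is constant. If $D=\infty$, the kernel is thus trivial. If $D<\infty$, it consists of the constants, and

$$
\Pr(\Lambda=0)=\frac{\langle1,\chi\rangle_\nu^2}{\|1\|_\nu^2}=\frac1D .\qquad\blacksquare
$$

### B. Proof of Proposition 2

We use the classical differential equations, norms, generating functions and completeness of the Hermite and Laguerre polynomials [23].

**Conditional model.** Put $\mu=\sqrt{2\gamma}$ and $y=\sqrt2\,\mathrm{Re}\{\mathbf u^H\mathbf x\}$, so that $\ell=\mu y-\mu^2/2$. Since $\mathrm{Re}\{\mathbf u^H\dot{\mathbf u}\}=0$, the variables $y$ and $\dot y$ are independent under $p_0$. They are centered Gaussian, with variances $1$ and $\|\dot{\mathbf u}\|^2$. Thus A2)–A4) hold with $a=1$.

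In the variable $z=y+\mu$, the measure $\nu$ is $e^{\mu^2}$ times the standard Gaussian measure, and

$$
\mathcal E(\phi)=\mu^{-2}\int\phi_z^2\,d\nu .
$$

For $\phi\in\mathcal D$, integration by parts gives $\mathcal E(He_i,\phi)=(i/\mu^2)\langle He_i,\phi\rangle_\nu$. Indeed, the boundary term is an integrable function of $z$, so it vanishes along sequences tending to $\pm\infty$. The $He_i$ are therefore a complete system of eigenfunctions, with eigenvalues $i/\mu^2$.

Finally,

$$
\chi=e^{-\mu^2}\sum_i\frac{\mu^i}{i!}He_i(z),\qquad\|He_i\|_\nu^2=e^{\mu^2}i!\,.
$$

Hence $\Pr(\Lambda=i/\mu^2)=e^{-\mu^2}\mu^{2i}/i!$, and (7) gives (11).

**Unconditional model.** Put $R=\sum_t|\mathbf u^H\mathbf x_t|^2$, so that $\ell=\eta R-T\ln(1+\gamma)$. Under $p_0$, $R$ has the Gamma$(T,1)$ law. Since $\mathbf u^H\dot{\mathbf u}$ is purely imaginary,

$$
\dot R=2\,\mathrm{Re}\sum_t\overline{\mathbf u^H\mathbf x_t}\;\dot{\mathbf u}_\perp^H\mathbf x_t .\tag{20}
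$$

Given the $\mathbf u^H\mathbf x_t$, this is a centered Gaussian variable with variance $2\|\dot{\mathbf u}_\perp\|^2R$. Thus A2)–A4) hold with $I$ a closed half-line and $a=(1-\eta)R/T$.

In the variable $z=(1+\eta)R$, the measure $\nu$ is proportional to $z^{T-1}e^{-z}dz$, and

$$
\mathcal E(\phi)=\frac{1-\eta^2}{T\eta^2}\int z\,\phi_z^2\,d\nu .
$$

The same integration by parts applies, the boundary term at $0$ vanishing because it contains $z^T$. The Laguerre polynomials $L_i^{(T-1)}$ are therefore a complete system of eigenfunctions, with eigenvalues $i(1-\eta^2)/(T\eta^2)$. Their squared norms are proportional to $\binom{i+T-1}{i}$, and

$$
\chi\propto e^{\eta z/(1+\eta)}=(1+\eta)^T\sum_i(-\eta)^iL_i^{(T-1)}(z).
$$

The probabilities (6) are thus proportional to $\binom{i+T-1}{i}\eta^{2i}$. Normalizing them gives (12). $\blacksquare$

### C. An upper bound on the modified WWBs

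**Step 1: the correlation.** Let $\rho(h)=\mathbf u(\theta)^H\mathbf u(\theta+h)$. For $0<|h|\le1/2$,

$$
|\rho(h)|\le\frac1{2N|h|},\qquad1-|\rho(h)|^2\ge\frac14\min(1,N^2h^2).\tag{21}
$$

The first inequality follows from $|\rho|=|\sin\pi Nh|/(N|\sin\pi h|)$, and it implies the second when $N|h|\ge1$. When $N|h|<1$, we use

$$
1-|\rho|^2=\frac4{N^2}\sum_{n=1}^{N-1}(N-n)\sin^2(\pi nh)\ge\frac{8h^2}N\sum_{1\le n\le N/2}n^2\ge\frac8{27}N^2h^2 .
$$

**Step 2: the moments.** Gaussian integration gives $M_s(h)=E_{\mathbf x|\theta}[L_h^s]$ as

$$
\begin{aligned}
M_s&=e^{-4s(1-s)d},& d&=\tfrac\gamma2(1-\mathrm{Re}\,\rho)&&\text{in model (9)},\\
M_s&=(1+4s(1-s)d)^{-T},& d&=\tfrac{\gamma^2}{4(1+\gamma)}(1-|\rho|^2)&&\text{in model (10)}.
\end{aligned}
$$

In the second line, $M_s=\infty$ if the base is not positive. In both models, $M_s$ is even in $h$ and log-convex in $s$, with $M_s=M_{1-s}$ and $M_1=1$. Also $M_{3/2}\ge M_{1/2}^{-3}$. This is an equality in model (9), and follows from $(1-3d)(1+d)^3\le1$ in model (10).

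**Step 3: the bound.** Put $U=M_{2s}(h)$ and $V=M_{2-2s}(h)$. Put $W=M_s(2h)$ if $|h|<1/4$. Otherwise $\bar q(\theta)\bar q(\theta+h)$ vanishes identically, and we put $W=0$. Then

$$
E[\theta\psi]=-hM_s(h)E[\bar q],\qquad
E[\psi^2]=(U+V)E[\bar q^2]-2W\,E[\bar q(\theta)\bar q(\theta+h)].
$$

The Cauchy–Schwarz inequality gives

$$
\mathrm{WWB}^{h,s}_q\le\frac{h^2M_s(h)^2}{U+V-2W}.\tag{22}
$$

By symmetry we may assume $s\ge1/2$, and square integrability lets us assume $U<\infty$. Log-convexity shows that $M_s^2/M_{2s}$ is nonincreasing in $s$, so $M_s^2\le UM_{1/2}^2$. It also shows that $UV$ is nondecreasing in $s\ge1/2$, so $UV\ge1$.

Let $m(h)=\max_{|h|\le h'\le1/2}M_{1/2}(h')$. There are two cases.

- If $s\le3/4$, then $M_s\le M_{1/2}^{1/2}$, so $W^2\le m$. Hence $(U+V-2W)/U\ge1+U^{-2}-2W/U\ge1-W^2\ge1-m$.
- If $s\ge3/4$, then $UV\ge M_{3/2}M_{1/2}\ge m^{-2}$. Since $W\le1$ and $V-2\ge-1/V$, we get $(U+V-2W)/U\ge1-1/(UV)\ge1-m$.

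Therefore, for every weight $q(\theta)$ and every $0<s\le1$,

$$
\mathrm{WWB}^{h,s}_q\le\frac{h^2m(h)^2}{1-m(h)} .\tag{23}
$$

### D. Proof of Proposition 3

**Step 1: proof of (16).** Let $\gamma\ge1$. By (8) and (13),

$$
\mathrm B_0\ge\max\Big\{\frac{(1-\eta^2)^T}{48},\ \frac{8}{\pi^2(J+4\pi^2)}\Big\}.
$$

Since $1-\eta^2\ge1/(1+\gamma)$ and $J\le C\gamma N^2$, the first inequality of (16) follows.

By (21), $m(h)\le(1+z)^{-T}$ with $z=\gamma\min(1,N^2h^2)/32$. So (23) is at most $h^2(1+z)^{1-2T}/z$. This is at most $32/(\gamma N^2)$ if $N|h|\le1$, and at most $(32/\gamma)^{2T}$ otherwise. The second inequality follows.

**Step 2: proof of (15).** Let $\hat\theta$ maximize $R(\theta')=\sum_t|\mathbf u(\theta')^H\mathbf x_t|^2$ over $[0,1/2]$. Put

$$
h=\hat\theta-\theta,\qquad A^2=\gamma\sum_t|\alpha_t|^2,\qquad Z^2=\max_{\theta'\in\mathbb R}\sum_t|\mathbf u(\theta')^H\mathbf n_t|^2 .
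$$

Then $R(\theta')=A^2|\rho(\theta'-\theta)|^2+P(\theta')$, where $P$ is a real trigonometric polynomial of period $1$ and degree less than $N$, with $|P|\le2AZ+Z^2$. Bernstein's inequality states that such a polynomial satisfies $\max|P'|\le2\pi N\max|P|$.

Let $\tau=\min(1,N|h|)$. From $R(\hat\theta)\ge R(\theta)$ and (21),

$$
\tfrac14A^2\tau^2\le P(\hat\theta)-P(\theta)\le2\pi(2AZ+Z^2)\,\tau .
$$

Hence $\tau\le24\pi Z/A$ when $Z\le A$, and the same inequality is trivial when $Z>A$. Consequently,

$$
h^2\le\Big(\frac{24\pi Z}{NA}\Big)^2+1_{\{A\le24\pi Z\}} .
$$

By Bernstein's inequality again, $Z^2$ is at most twice the corresponding maximum over $7N$ equally spaced points. Each of these values is Gamma$(T,1)$, so $\Pr(Z^2>z)\le7N\,2^Te^{-z/4}$. Thus $E[Z^2]\le C\ln N$ and $E[Z^{2T}]\le C(\ln N)^T$.

The variable $A$ is independent of $Z$. It satisfies $E[A^{-2}]=1/(\gamma(T-1))$ and $\Pr(A^2\le z)\le(z/\gamma)^T$. Therefore

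$$
\mathrm{MMSE}\le E[h^2]\le C\Big(\frac{\ln N}{\gamma N^2}+\frac{(\ln N)^T}{\gamma^T}\Big).\tag{24}
$$

Together with (16), this proves (15) for $\gamma\ge1$. For $\gamma<1$, it suffices to note that $\mathrm B_0\ge(3/4)^T\sigma_\theta^2\ge(3/4)^T\,\mathrm{MMSE}$.

**Step 3: proof of (17).** Fix $N$, $\theta$, the amplitudes and the noise, and let $\gamma\to\infty$. Since $|h|\le\tau\le24\pi Z/A$, we have $h=O(\gamma^{-1/2})$, and $\hat\theta$ is eventually an interior point. From $|\rho(h)|^2=1-\|\dot{\mathbf u}_\perp\|^2h^2+O(h^4)$ and $P''=O(\sqrt\gamma)$,

$$
0=\dot R(\hat\theta)=\dot R(\theta)-2\|\dot{\mathbf u}_\perp\|^2A^2h+O(1).
$$

By (20),

$$
\sqrt\gamma\,h\to\frac{\mathrm{Re}\sum_t\bar\alpha_t\,\dot{\mathbf u}_\perp^H\mathbf n_t}{\|\dot{\mathbf u}_\perp\|^2\sum_t|\alpha_t|^2},
$$

and this limit has second moment $1/(2(T-1)\|\dot{\mathbf u}_\perp\|^2)$. The variables $\gamma h^2$ are dominated by the integrable variable $(24\pi Z)^2/\sum_t|\alpha_t|^2$. Hence $J\,E[h^2]\to T/(T-1)$.

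On the other hand, the scaled negative binomial variable $\Lambda$ converges in law to $\Gamma/T$, where $\Gamma$ is Gamma$(T,1)$. By (13), $JG(\lambda)\to1/\lambda$ locally uniformly on $(0,\infty)$. Fatou's lemma gives

$$
\liminf J\,\mathrm B_0\ge E[T/\Gamma]=\frac T{T-1}.
$$

Since $\mathrm B_0\le\mathrm{MMSE}\le E[h^2]$, this proves (17). $\blacksquare$

### E. Proof of Proposition 4

**Step 1: duality.** Let $\varepsilon(\mathbf x,\theta)$ be $\mathcal C^1$ in $\theta$, with $\varepsilon$ and $\dot\varepsilon$ square integrable. For admissible $q$, integration by parts gives $E[\varepsilon\psi_q]=-E[\dot\varepsilon q]$. By the Cauchy–Schwarz inequality,

$$
E[(1+\dot\varepsilon)q]=0\quad\Longrightarrow\quad\mathrm{BMZB}_q\le E[\varepsilon^2].\tag{25}
$$

The function $\varepsilon$ stands for the error of a fictitious estimator, in the spirit of the optimal-bias method [15]. We construct one for $\mathcal Q_k^\circ$ and one for $\mathcal Q_k$.

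**Step 2: coordinates.** Identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle\cdot,\cdot\rangle$. Then $\mathbf u(\theta)=e^{\theta\mathbf A}\mathbf e_0$, where $\mathbf e_0=\mathbf u(0)$ and $\mathbf A$ is skew-symmetric. Put $\mu=\sqrt{2\gamma}$ and $\mathbf y=\sqrt2e^{-\theta\mathbf A}\mathbf x$. The vector $\mathbf y$ is $\mathcal N(\mu\mathbf e_0,\mathbf I)$ and independent of $\theta$, and

$$
\dot{\mathbf y}=-\mathbf A\mathbf y,\qquad\partial_\theta^i(\ell+\mu^2/2)=\mu\langle\mathbf y,\mathbf A^i\mathbf e_0\rangle .
$$

The vectors $(\mathbf A/N)^i\mathbf e_0$, $0\le i\le k+2$, are linearly independent for $N\ge k+2$. Indeed, a nonzero real polynomial of degree at most $k+2$ cannot vanish at the $2N-1$ points $j2\pi n$, $|n|<N$. As $N\to\infty$, their Gram matrix tends to the real Gram matrix of the functions $(j2\pi t)^i$ on $[0,1]$, which is nonsingular. The Gram matrix and its inverse are therefore bounded uniformly in $N$.

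Orthonormalize these vectors into $\mathbf e_0,\dots,\mathbf e_{k+2}$. Skew-symmetry gives, for $0\le i\le k+1$ and with $\beta_{-1}=0$,

$$
\mathbf A\mathbf e_i=\beta_i\mathbf e_{i+1}-\beta_{i-1}\mathbf e_{i-1},\qquad c_kN\le\beta_i\le C_kN,\tag{26}
$$

where $c_k>0$. We write $v_i=\langle\mathbf v,\mathbf e_i\rangle$ and $\mathcal V_i=\mathrm{span}(\mathbf e_0,\dots,\mathbf e_i)$.

**Step 3: the bound on $\mathrm B_k^\circ$.** By Step 2, there is a vector $\mathbf w$ with $\|\mathbf w\|\le C_k/N$ such that $\langle\mathbf w,\mathbf A\mathbf e_0\rangle=1$ and $\langle\mathbf w,\mathbf A^i\mathbf e_0\rangle=0$ for $2\le i\le k+1$. Take $\varepsilon=\langle\mathbf w,\mathbf y-\mu\mathbf e_0\rangle/\mu$. Then

$$
1+\dot\varepsilon=\langle\mathbf A\mathbf w,\mathbf y-\mu\mathbf e_0\rangle/\mu .
$$

The vector $\mathbf A\mathbf w$ is orthogonal to $\mathbf A^i\mathbf e_0$ for $1\le i\le k$. So $1+\dot\varepsilon$ is centered and independent of every $q\in\mathcal Q_k^\circ$. By (25), $\mathrm B_k^\circ\le\|\mathbf w\|^2/\mu^2$, which is the first part of (18).

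**Step 4: two auxiliary functions.** Let $Xf(\mathbf v)=-\langle\mathbf A\mathbf v,\nabla f(\mathbf v)\rangle$. Then $\partial_\theta f(\mathbf y)=Xf(\mathbf y)$, and $Xv_i=\beta_iv_{i+1}-\beta_{i-1}v_{i-1}$. We construct functions $f^0,f^1$ of $v_0,\dots,v_{k+1}$ such that

$$
Xf^0=0\quad\text{and}\quad Xf^1=f^0-1\qquad\text{on }\mathcal V_k .\tag{27}
$$

The construction repeats one correction. Suppose that $i\ge1$, that $f$ depends only on $v_0,\dots,v_i$, and that $Xf=H$ on $\mathcal V_{i-1}$. The restriction $r(v_0,\dots,v_i)$ of $Xf-H$ to $\mathcal V_i$ then vanishes at $v_i=0$. Set

$$
f^+=f+\frac{v_{i+1}}{\beta_i}\,\frac r{v_i}.\tag{28}
$$

On $\mathcal V_i$ we have $v_{i+1}=0$ and $Xv_{i+1}=-\beta_iv_i$. Hence $Xf^+=H$ on $\mathcal V_i$.

- For $f^0$, start from $e^{-\mu v_0}$, which solves $Xf=0$ on $\mathcal V_0$. Apply (28) for $i=1,\dots,k$ with $H=0$. The result still equals $e^{-\mu v_0}$ on $\mathcal V_0$.
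- For $f^1$, start from $\beta_0^{-1}v_1\int_0^\mu e^{-sv_0}ds$, which solves $Xf=e^{-\mu v_0}-1$ on $\mathcal V_0$. Apply (28) for $i=1,\dots,k$ with $H=f^0-1$.

All these functions are polynomial in $v_1,v_2,\dots$. The division in (28) drops the terms free of $v_i$, whose sum is zero, and lowers the power of $v_i$ in the others. By induction and (26),

$$
f^0=P_0(\mathbf v,\mu)e^{-\mu v_0},\qquad
f^1=\frac1N\Big(P_1(\mathbf v,\mu)e^{-\mu v_0}+\int_0^\mu P_2(\mathbf v,s)e^{-sv_0}ds\Big).\tag{29}
$$

Here the $P_i$ are polynomials in $v_0,\dots,v_{k+1}$ and in their last argument, with degrees and coefficients bounded in terms of $k$ alone.

**Step 5: the bound on $\mathrm B_k$.** Let $\mathsf Sf(\mathbf v)=E[f(\mathbf v+\mathbf z)]$, with $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$. The operator $\mathsf S$ commutes with rotations, and hence with $X$. It is invertible on polynomials of any given degree.

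For $f=P(\mathbf v)e^{-sv_0}$ with $P$ a polynomial, define

$$
\tilde f(\mathbf y)=(\mathsf S^{-1}P)(\mathbf y+s\mathbf e_0)\,e^{-sy_0-s^2/2}.
$$

Shifting the Gaussian mean gives $\mathsf S\tilde f=f$ and

$$
E[\tilde f(\mathbf y)^2]=e^{s^2-2s\mu}\,E\big[(\mathsf S^{-1}P)(\mathbf z+(\mu-s)\mathbf e_0)^2\big].
$$

The exponential factor is at most $1$ for $0\le s\le\mu$, and equals $e^{-2\gamma}$ at $s=\mu$. Applying this to each term of (29) and using Minkowski's inequality, we get

$$
E[\tilde f^0(\mathbf y)^2]\le C_k(1+\gamma)^{C_k}e^{-2\gamma},\qquad
E[\tilde f^1(\mathbf y)^2]\le C_k(1+\gamma)^{C_k}N^{-2}.\tag{30}
$$

Take $\varepsilon=\tilde f^1(\mathbf y)-(\theta-\tfrac14)\tilde f^0(\mathbf y)$. For fixed $\theta$, regard $1+\dot\varepsilon$ as a function of $\mathbf y$. By (27),

$$
\mathsf S(1+\dot\varepsilon)=1+Xf^1-f^0-(\theta-\tfrac14)Xf^0=0\qquad\text{on }\mathcal V_k .
$$

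Thus the function $E[1+\dot\varepsilon\,|\,\theta,y_0,\dots,y_k]$, which grows at most exponentially, has an identically zero Gaussian convolution on $\mathcal V_k$. By uniqueness of the Laplace transform, it is zero.

Every $q\in\mathcal Q_k$ is a function of $\theta,y_0,\dots,y_k$, so (25) applies and gives

$$
\mathrm B_k\le E[\tilde f^1(\mathbf y)^2]+\sigma_\theta^2\,E[\tilde f^0(\mathbf y)^2].
$$

With (30), this is the second part of (18).

**Step 6: the table.** Let $\gamma=\kappa\ln N$. By (11) and (13),

$$
\mathrm B_k^\circ\ge G(1)=N^{-2+o(1)},\qquad\mathrm B_k\ge\max\{G(1),\,e^{-2\gamma}/48\}.
$$

Together with (18), this gives the first and third rows.

For the upper bounds in the other two rows, we split the range of $h$.

- If $|h|\le(\ln N)/N$, then (21) and $1-\mathrm{Re}\,\rho\ge(1-|\rho|^2)/2$ give $m(h)\le\exp(-\gamma\min(1,N^2h^2)/16)$. So (23) is at most $16\ln^2N/(\gamma N^2)$ for $N\ge3$.
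- If $|h|>(\ln N)/N$, then $|\rho(h')|\le1/(2\ln N)$ for $|h|\le h'\le1/2$. So $m(h)=O(N^{-\kappa/2})$, and (23) is $O(N^{-\kappa})$. For $s=1$, (22) is at most $h^2/(e^{8d}-1)=O(N^{-4\kappa})$.

For the matching lower bounds, take $q=1$.

- At $h=1/3$ we have $W=0$ and $d=\gamma/2+o(1)$. The bound (14) equals $e^{-2d}/54$ for $s=1/2$, and $1/(27(e^{8d}+1))$ for $s=1$.
- At $h=1/(N\sqrt\gamma)$, $d$ stays bounded. For both values of $s$, (14) is then at least a constant times $h^2=N^{-2+o(1)}$.

This gives the second and fourth rows. $\blacksquare$
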